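# A Short Stability Proof for the Natural Adaptive Observer of a Satellite-Mounted Manipulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a short, self-contained proof of the stability theorem for the adaptive observer of Giordano, Cenedese and Serrani. As in their analysis, the parameter projection is weighted by the adaptation gain. One energy inequality shows that, along any plant trajectory, the estimates stay bounded and uniformly physically consistent, and the observation error is bounded and square integrable. If the plant velocity and input are bounded, the whole observer is bounded and its error tends to zero. The original statement omits this hypothesis, and a counterexample shows that it cannot simply be dropped. The hypothesis holds automatically in closed loop when the reference velocities, reference accelerations and actuator mismatch are bounded.

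## I. Introduction

A Space Manipulator System (SMS), that is, a satellite carrying a robotic arm, must often handle objects of poorly known inertia with actuators that degrade over time. Indirect adaptive control can address both uncertainties, but it requires inverting an estimated inertia matrix. Giordano, Cenedese and Serrani [1] meet this requirement with an adaptive observer driven by the *natural adaptation law* of Lee, Kwon and Park [2]. Their main result [1, Prop. 1] asserts that the observer is bounded and that its velocity error tends to zero.

The available analyses of this law follow a common route. In [2], the quadratic parameter term of the Slotine–Li Lyapunov function [3] is replaced by a Bregman divergence on the physically consistent parameters of [4]. The same divergence is used in the recent modular design of [5]. The most concise treatment known to us is [6, Sec. 2.3], where the gain is the inverse Hessian of a convex function and the associated divergence is inserted into the usual argument based on Barbalat's lemma. The proof in [1] takes two properties of the divergence from [2], differentiates the Lyapunov function term by term, and invokes the LaSalle–Yoshizawa theorem.

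This paper shows that less is needed. The error equation is multiplied by the error, and its right-hand side is bounded by an exact derivative. All bounds then follow from the fact that $\alpha/\mu+\log\mu$, with $\alpha>0$, tends to $+\infty$ at both ends of $(0,\infty)$. These include the uniform invertibility of the estimated inertia. No Riemannian geometry, Hessian, convexity property of a divergence or stability theorem is used. No novelty is claimed for the primitive that appears, which equals the divergence of [2] up to a constant, or for the last step, which is due to Tao [7] (see also [8]).

One correction is unavoidable. The statement in [1] assumes only that the plant trajectory exists for all time, and in that form both of its conclusions can fail. Boundedness of the errors and estimates is proved here under that assumption alone. Convergence is proved whenever the error has a bounded derivative, which covers every case in which the LaSalle–Yoshizawa theorem applies. Both original conclusions hold for bounded velocity and input, and in particular for the closed loop of [1] with bounded data.

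Sections II and III fix the notation and the model. Section IV contains the proof and its closed-loop consequence, Section V gives the counterexamples, and Section VI concludes.

## II. Assumptions and Notation

### A. System Assumptions

As in [1], the SMS consists of $n+1$ rigid bodies connected by $n$ revolute joints, and gravity is neglected. The true inertial parameters are constant and physically consistent. Those of body $j$ belong to a known compact convex set $\Theta_j\subset\mathbb R^{10}$. The actuator efficiencies form a constant vector $\lambda\in\Lambda=[\lambda_{\min},1]^{6+n}$, with $\lambda_{\min}>0$. Inputs are piecewise continuous, and differential relations are understood away from their jumps.

### B. Notation

The joint angles are $q$. The vector $v\in\mathbb R^{6+n}$ collects the body-frame linear and angular velocities of the base and the joint rates. Its estimate is $w$, and $e=v-w$. In [1], these three vectors are written $\dot x$, $\dot{\hat x}_{obs}$ and $\dot{\tilde x}_{obs}$.

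The input is $u$, and $U=\operatorname{diag}(u)$. A parameter $\phi$ has estimate $\hat\phi$ and error $\tilde\phi=\phi-\hat\phi$. All gain matrices are symmetric positive definite. Finally, $|\cdot|$ is the Euclidean norm and $\|e\|_a=\limsup_{t\to\infty}|e(t)|$.

## III. System Dynamics

### A. Equations of Motion

With $\theta=(\theta_0,\dots,\theta_n)$ denoting the inertial parameters, the plant is

$$
M(q,\theta)\dot v+C(q,v,\theta)v=U\lambda. \tag{1}
$$

The model has the usual rigid-body structure [3], [9]. The matrices $M$ and $C$ are smooth, periodic in each joint angle, and linear in $\theta$. Moreover, $M$ is symmetric, $C$ is linear in $v$, and $\dot M-2C$ is skew-symmetric. The symbols $M,C$ refer to the true parameters and $\hat M,\hat C$ to the estimated ones.

### B. Physically Consistent Parameters

The parameter vector $\vartheta\in\mathbb R^{10}$ of one body lists its mass $m$, its first moment $h$ and the entries of its inertia tensor $I$ about the body-frame origin. The map

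$$
f(\vartheta)=\begin{bmatrix}\frac12\operatorname{tr}(I)\,\mathbb I-I&h\\ h^\top&m\end{bmatrix}
$$

is a linear bijection onto the symmetric $4\times4$ matrices. The physically consistent parameters form the open set $\mathcal M=\{\vartheta:f(\vartheta)\succ0\}$ [4].

A body with homogeneous pose matrix $H$ has kinetic energy $\frac12\operatorname{tr}(\dot Hf(\vartheta)\dot H^\top)$. Hence the inertia matrix is positive definite whenever the parameters of all bodies lie in $\mathcal M$.

Write $P_j=f(\theta_j)$ and $\hat P_j=f(\hat\theta_j)$. For $\hat\theta_j\in\mathcal M$, the matrix $g(\hat\theta_j)$ of the natural law is defined by

$$
x^\top g(\hat\theta_j)\,y=\tfrac12\operatorname{tr}\big(f(x)\hat P_j^{-1}f(y)\hat P_j^{-1}\big). \tag{2}
$$

It is positive definite, since for $x=y$ the trace is the squared Frobenius norm of $\hat P_j^{-1/2}f(x)\hat P_j^{-1/2}$.

## IV. Indirect Adaptive Controller

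### A. Adaptive Observer

Define the regressor $Y=[Y_0\ \cdots\ Y_n]$ by requiring $Y\theta'=M(q,\theta')\dot w+C(q,v,\theta')w$ for every parameter vector $\theta'$. The observer of [1], with gains $K$, $\Gamma$ and $\gamma_j>0$, is

$$
\hat M\dot w+\hat Cw=U\hat\lambda+Ke, \tag{3}
$$

$$
\dot{\hat\theta}_j=\operatorname{Proj}\{-\gamma_jg(\hat\theta_j)^{-1}Y_j^\top e\},\qquad
\dot{\hat\lambda}=\operatorname{Proj}\{\Gamma Ue\}. \tag{4}
$$

The minus sign is placed inside the braces so that the projection acts on the actual update direction.

Let $G$ be the inverse gain of an estimate $\hat\phi$, namely $g(\hat\theta_j)/\gamma_j$ or $\Gamma^{-1}$. The projection may be any operator that is locally Lipschitz in $(\hat\phi,y)$ and satisfies

$$
\tilde\phi^\top Gy\le\tilde\phi^\top G\operatorname{Proj}\{y\}. \tag{5}
$$

This is the projection property as it is applied in the proof of [1]. The identity map is admissible, and an operator that enforces prescribed bounds is given after the proof.

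**Proposition 1.** *Let $(q,v,u)$ satisfy (1) on $[0,T)$, with $T\le\infty$. Let (5) hold, and let $\hat\theta_j(0)\in\mathcal M$ for every $j$.*

*(i) The solution of (3)–(4) exists on $[0,T)$. The signals $e$ and $\hat\lambda$ are bounded, each $\hat\theta_j$ stays in a compact subset of $\mathcal M$, and $\int_0^T|e|^2dt<\infty$.*

*(ii) If $T=\infty$ and $v,u$ are bounded, then all observer states are bounded and $\|e\|_a=0$. For the conclusion $\|e\|_a=0$, it suffices that $T=\infty$ and $\dot e$ is bounded.*

*Proof.* Consider the maximal solution for which all $\hat P_j\succ0$. By (1), $M\dot e+Ce=U\lambda-Y\theta$. By (3), $Ke=Y\hat\theta-U\hat\lambda$. Add these identities and multiply by $2e^\top$. Skew-symmetry, followed by (4) and (5), gives

$$
\begin{aligned}
\frac{d}{dt}(e^\top Me)+2e^\top Ke
&=2\tilde\lambda^\top Ue-2\sum_j\tilde\theta_j^\top Y_j^\top e\\
&\le2\tilde\lambda^\top\Gamma^{-1}\dot{\hat\lambda}+2\sum_j\gamma_j^{-1}\tilde\theta_j^\top g(\hat\theta_j)\dot{\hat\theta}_j .
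\end{aligned}
$$

The right-hand side is an exact derivative. Its first term is $-\frac{d}{dt}(\tilde\lambda^\top\Gamma^{-1}\tilde\lambda)$, and by (2),

$$
2\tilde\theta_j^\top g(\hat\theta_j)\dot{\hat\theta}_j
=\operatorname{tr}\big((P_j-\hat P_j)\hat P_j^{-1}\dot{\hat P}_j\hat P_j^{-1}\big)
=-\frac{d}{dt}\big[\operatorname{tr}(P_j\hat P_j^{-1})+\log\det\hat P_j\big].
$$

Choose $\alpha>0$ such that $P_j\succeq\alpha\mathbb I$ for all $j$, and let $\mu_{j1},\dots,\mu_{j4}$ be the eigenvalues of $\hat P_j$. Integrating and using $\operatorname{tr}(P_j\hat P_j^{-1})\ge\alpha\operatorname{tr}\hat P_j^{-1}$ yields

$$
e^\top Me+\tilde\lambda^\top\Gamma^{-1}\tilde\lambda
+\sum_{j,i}\frac1{\gamma_j}\Big(\frac{\alpha}{\mu_{ji}}+\log\mu_{ji}\Big)
+2\int_0^te^\top Ke\,d\tau\le\text{const}. \tag{6}
$$

Every term on the left is bounded below, so every term is bounded above. Since $\alpha/\mu+\log\mu\to+\infty$ as $\mu\to0$ and as $\mu\to\infty$, each $\hat\theta_j$ stays in a compact subset of $\mathcal M$. By periodicity in $q$, there are therefore constants $c_1,c_2>0$ such that

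$$
c_1\mathbb I\preceq M,\ \hat M\preceq c_2\mathbb I. \tag{7}
$$

The other terms of (6) now bound $e$, $\hat\lambda$ and $\int|e|^2$. Since $w=v-e$, the solution cannot escape before time $T$. This proves (i).

If $v$ and $u$ are bounded, so is $w$. Then (1), (3) and (7) bound $\dot v$ and $\dot w$, and hence $\dot e$. Whenever $\dot e$ is bounded, $\big|\frac{d}{dt}|e|^3\big|\le3|\dot e|\,|e|^2$ is integrable on $[0,\infty)$. Thus $|e|$ has a limit, which must be zero because $|e|^2$ is integrable. ∎

**Remark 1 (Scope).** The LaSalle–Yoshizawa theorem concerns a vector field that has an equilibrium and is locally Lipschitz *uniformly in time* [10, Thm. 2.1]. Such a field is bounded on compact sets, uniformly in time. Its use in [1] therefore presupposes a bound on $\dot e$, so part (ii) covers every case to which that argument applies.

**Remark 2 (An admissible projection).** The following is a variant of the standard smooth projection [10], [11]. Let $S$ be a closed convex set containing $\phi$, such as $\Theta_j$ or $\Lambda$. Let $\nu$ be $\hat\phi$ minus its nearest point in $S$. For $\delta>0$, set

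$$
\operatorname{Proj}\{y\}=y-\frac{|\nu|}{\delta}\,\frac{\max(\nu^\top y,0)}{\nu^\top G^{-1}\nu}\,G^{-1}\nu, \tag{8}
$$

with no correction when $\nu=0$. The map $\hat\phi\mapsto\nu$ is Lipschitz. The correction is locally Lipschitz for $\nu\ne0$ and positively homogeneous of degree one in $\nu$, so (8) is locally Lipschitz. Convexity of $S$ gives $\tilde\phi^\top\nu\le0$, which implies (5). Finally, $\frac{d}{dt}|\nu|^2=2\nu^\top\operatorname{Proj}\{y\}\le0$ when $|\nu|\ge\delta$. An estimate that starts in $S$ thus remains within distance $\delta$ of $S$.

### B. Adaptive Controller

This subsection, which is not needed for Proposition 1, verifies that the controller of [1] supplies the hypothesis of part (ii).

Let $R_b$ be the base attitude. Let $\tilde p$, $\tilde\sigma$ and $\tilde q$ be the tracking errors of the base position, the base attitude (in modified Rodrigues parameters) and the joints. Let $v_{ref}$ be the reference velocity resolved in the base frame. Given gains $K_p,K_\sigma,K_q$, define

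$$
r=v_{ref}-(R_b^\top K_p\tilde p,\ K_\sigma\tilde\sigma,\ K_q\tilde q),\qquad s=v-r=(s_p,s_\sigma,s_q).
$$

The error kinematics give

$$
\dot{\tilde p}=R_bs_p-K_p\tilde p,\qquad
\frac{d}{dt}|\tilde\sigma|^2=\frac{1+|\tilde\sigma|^2}{2}\,\tilde\sigma^\top(s_\sigma-K_\sigma\tilde\sigma),\qquad
\dot{\tilde q}=s_q-K_q\tilde q. \tag{9}
$$

With $d$ denoting the mismatch between the delivered and commanded inputs, the control law of [1] reads

$$
u=\operatorname{diag}(\hat\lambda)^{-1}\big(\hat M\dot r+\hat Cw-Ks\big)+d. \tag{10}
$$

Here $\dot r$ is a smooth function of $R_b$, $v$, the tracking errors, and the reference velocities and accelerations.

**Proposition 2.** *Let the reference be smooth with bounded velocities and accelerations, and let $d$ be piecewise continuous and bounded. Use (8) on the sets $\Theta_j$ and $\Lambda$ with $\delta<\lambda_{\min}$, and let $\hat\theta_j(0)\in\mathcal M$ and $\hat\lambda(0)\in\Lambda$. Then the closed-loop solution exists for all $t\ge0$. The signals $v$ and $u$, the observer states and the tracking errors are bounded, and $\|e\|_a=0$. If also $d\to0$, then $\tilde p$, $\tilde\sigma$, $\tilde q$ and $v-v_{ref}$ tend to zero.*

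*Proof.* On the maximal interval of existence, Proposition 1(i) and (7) hold, and $\hat\lambda_i\ge\lambda_{\min}-\delta>0$. Put $z=w-r=s-e$ and $\hat d=\operatorname{diag}(\hat\lambda)d$. Substituting (10) into (3) gives $\hat M\dot z=\hat d-Kz$. If $k$ is the least eigenvalue of $K$, then

$$
\frac{d}{dt}(z^\top Kz)\le\hat d^\top\hat M^{-1}\hat d-(Kz)^\top\hat M^{-1}Kz\le\frac{|\hat d|^2}{c_1}-\frac{k}{c_2}z^\top Kz. \tag{11}
$$

Hence $z$ and $s$ are bounded. By (9), each $\xi\in\{\tilde p,\tilde\sigma,\tilde q\}$ satisfies

$$
\frac{d}{dt}|\xi|^2\le c_\xi(t)\,|\xi|\,\big(|s|-k_\xi|\xi|\big),\qquad c_\xi(t)\ge\tfrac12, \tag{12}
$$

where $k_\xi$ is the least eigenvalue of the corresponding gain. The tracking errors are therefore bounded, and so, in turn, are $r$, $v$, $w$, $\dot r$ and $u$. The solution is thus global, and Proposition 1(ii) gives $e\to0$.

If $d\to0$, then (11) gives $z\to0$, so $s\to0$. Inequality (12) gives $\|\xi\|_a\le\|s\|_a/k_\xi=0$, and the definition of $s$ then gives $v-v_{ref}\to0$. ∎

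## V. Counterexamples

This section shows that neither the additional hypothesis of Proposition 1(ii) nor the weight in (5) can simply be removed.

### A. Setup

Take $n+1$ bodies of total mass one, each with its frame at its center of mass. Place all centers on the first axis of the base frame, and let this line be the axis of every joint. Choose $K=\Gamma=\mathbb I$, $\gamma_j=(n+1)/2$ and $\lambda_i=\hat\lambda_i(0)=\frac12>\lambda_{\min}$.

Start with $v=w=0$, with $\hat h_j=0$, and with equal mass estimates of total $\frac12$. Let each $\hat\theta_j(0)$ be interior to $\mathcal M\cap\Theta_j$, so that the projection is inactive near the initial estimates. Apply thrust along the line only.

A translation along this line requires no Coriolis force and no torque, for either the true or the estimated parameters. Thus $u,v,w,e$ may be identified with their first components. For any parameter vector $\theta'$, the product $e^\top Y\theta'$ equals $e\dot w$ times the total mass in $\theta'$. Since $\hat P_j$ is block diagonal, (2) shows that the first column of $g(\hat\theta_j)$ is $(2\hat m_j^2)^{-1}(1,0,\dots,0)^\top$.

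While the projection is inactive, the only estimates that change are therefore $\hat\lambda_1$ and the masses, with $\dot{\hat m}_j=-(n+1)\hat m_j^2e\dot w$. In terms of $a=1/\sum_j\hat m_j$ and $b=\hat\lambda_1$, the system reduces to

$$
\dot v=\tfrac12u,\quad \dot w=a(bu+e),\quad \dot a=e\dot w,\quad \dot b=eu,\qquad (a,b)(0)=(2,\tfrac12). \tag{13}
$$

### B. Results

Under the constant thrust $u=1$, the plant velocity is $v=t/2$. Since $e$ is bounded by Proposition 1(i), the observer state $w$ is unbounded. The boundedness claim of [1, Prop. 1] thus fails as stated. The convergence claim also fails, even when the plant velocity and all observer states are bounded.

**Proposition 3.** *For the system above, there is a smooth input on $[0,\infty)$ for which $v$, $w$ and all estimates are bounded, while $\|e\|_a>0$.*

*Proof.* The error is prescribed first, and the input is computed from it. Let $\beta\ge0$ be smooth, supported in $[0,1]$, and have maximum one. For $\varepsilon>0$, put

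$$
\eta(t)=\varepsilon\sum_{i\ge1}\beta\big(2^i(t-i)\big),\qquad J(t)=\int_0^t\eta^2d\tau .
$$

Then $\eta$ is integrable, $0\le\eta\le\varepsilon$, $\|\eta\|_a=\varepsilon$ and $J\le\varepsilon^2$.

The map $F(a,b)=(a-\frac12b,\ \log a-\frac12b^2)$ has Jacobian determinant $(\frac12-ab)/a$, which is nonzero at $(2,\frac12)$. For small $\varepsilon$, the inverse function theorem defines smooth functions $a(t),b(t)$ through

$$
F(a,b)=F(2,\tfrac12)+(-\tfrac12\eta^2,\ J). \tag{14}
$$

They remain in a compact neighborhood of $(2,\frac12)$ on which $ab\ne\frac12$ and the projection is inactive. Set

$$
u=\frac{\dot\eta+a\eta}{\frac12-ab},\qquad v=\tfrac12\int_0^tu\,d\tau,\qquad w=v-\eta .
$$

Then $\dot w=\frac12u-\dot\eta=a(bu+\eta)$. Differentiating (14) gives

$$
\dot a=\tfrac12\dot b-\eta\dot\eta=ab\dot b+a\eta^2,
$$

whence $\dot b=\eta u$ and $\dot a=\eta\dot w$. Thus (13) holds with $e=\eta$.

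It remains to bound $v$. By (14), $(\frac12-ab)^{-1}$ is a smooth function of $(\eta,J)$ on $[0,\varepsilon]\times[0,\varepsilon^2]$. Write it as $\partial_\eta B$ with $B$ smooth. Then

$$
u=\frac{d}{dt}B(\eta,J)-\eta^2\,\partial_JB+a\eta\,\partial_\eta B .
$$

Since $B$ is bounded and the last two terms are integrable, $v$ and $w$ are bounded. ∎

**Remark 3 (The weight in the projection).** Suppose that $G$ is replaced by $\mathbb I$ in (8), with $\delta<1$. Convergence can then fail even for constant $v$ and $u$.

Take one body of unit mass and isotropic inertia, with its frame at its center of mass, and let $\lambda_1=\frac12$ and $\lambda_2=1$. Then $v=(1,1,0,0,0,1)$ and $u=(-2,1,0,0,0,0)$ solve (1). Let $w=0$, $\hat\lambda_1=1$ and $\hat\lambda_2=1+\delta$, with the other efficiency estimates exact. Let $y$ be the second coordinate vector.

Since $-e^\top U\hat\lambda=1-\delta>0$ and $y^\top Ue=1>0$, there are positive definite gains with $Ke=-U\hat\lambda$ and $\Gamma Ue=y$. Then $\dot w=0$ and $Y=0$, and the unweighted projection maps $y$ to zero. The observer stays at rest with $e=v\ne0$.

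## VI. Conclusions

The stability theorem for the natural adaptive observer of [1] has been derived from the single inequality (6). With a gain-weighted projection and physically consistent initial estimates, this inequality yields existence, bounded errors and uniform invertibility of the estimated inertia along any plant trajectory. Convergence follows in one further step when the plant velocity and input are bounded. Mere existence of the plant trajectory does not suffice, but the controller of [1] provides the missing bounds under the assumptions of Proposition 2.

## References

[1] J. Giordano, A. Cenedese, and A. Serrani, "A natural indirect adaptive controller for a satellite-mounted manipulator," arXiv:2310.06193, 2023.

[2] T. Lee, J. Kwon, and F. C. Park, "A natural adaptive control law for robot manipulators," in *Proc. IEEE/RSJ Int. Conf. on Intelligent Robots and Systems*, 2018, pp. 1–9.

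[3] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robotics Research*, vol. 6, no. 3, pp. 49–59, 1987.

[4] P. M. Wensing, S. Kim, and J.-J. E. Slotine, "Linear matrix inequalities for physically consistent inertial parameter identification: A statistical perspective on the mass distribution," *IEEE Robotics and Automation Letters*, vol. 3, no. 1, pp. 60–67, 2018.

[5] M. Hejrati, A. H. Barjini, G. Alcan, and J. Mattila, "Adaptive modular geometric control of robotic manipulators," arXiv:2603.03965, 2026.

[6] N. M. Boffi and J.-J. E. Slotine, "Implicit regularization and momentum algorithms in nonlinearly parameterized adaptive control and prediction," arXiv:1912.13154.

[7] G. Tao, "A simple alternative to the Barbălat lemma," *IEEE Trans. Automatic Control*, vol. 42, no. 5, p. 698, 1997.

[8] B. Farkas and S.-A. Wegner, "Variations on Barbălat's lemma," *American Mathematical Monthly*, 2016, arXiv:1411.1611.

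[9] B. Siciliano, L. Sciavicco, L. Villani, and G. Oriolo, *Robotics: Modelling, Planning and Control*. Springer, 2008.

[10] M. Krstić, I. Kanellakopoulos, and P. V. Kokotović, *Nonlinear and Adaptive Control Design*. Wiley, 1995.

[11] J.-B. Pomet and L. Praly, "Adaptive nonlinear regulation: Estimation from the Lyapunov equation," *IEEE Trans. Automatic Control*, vol. 37, no. 6, pp. 729–740, 1992.
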